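# Minimax Rates for Time-varying Coefficients in Partially Observed Nonlinear Differential Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a time-varying coefficient or a hidden state can be estimated in a nonlinear ordinary differential equation whose outputs are measured with error. For any smooth identifiable model, near any smooth trajectory along which certain Jacobians have constant rank, we find the minimax rate with no logarithmic gap. Its exponent is an explicit function of these ranks. The result requires Hölder smoothness above $\rho+1/4$, where $\rho$ is the number of output derivatives needed to solve for the coefficients, and this threshold cannot be lowered. The rate is attained by a one-step estimator with a quadratic correction. In analytic models with $k$ time-varying coefficients, repeating the experiment can improve the exponent, but generically only up to $k$ repetitions.

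**Keywords:** differential equation; identifiability; measurement error; minimax rate; quadratic functional; time-varying coefficient.

## 1. Introduction

Rates of infection, production and decay in a dynamic model often change with time, and the variables on which they act are seldom all measured. A general description is
$$x'(t)=F(t,x(t),\beta(t)),\qquad y(t)=G(t,x(t),\beta(t)),\qquad t\in[0,1], \tag{1}$$
where $F$ and $G$ are known, while the coefficient $\beta(t)\in\mathbb R^k$ and the initial state are not. Unknown constants are included in $x$, with zero derivative. A covariate curve with no equation of its own is included in $\beta$. The data are
$$Y_i=y(t_i)+\epsilon_i,\qquad 1\le i\le n. \tag{2}$$
We wish to estimate $\theta=\Phi(t_0,x(t_0),\beta(t_0))$ for a known scalar function $\Phi$. This may be the value of a coefficient, a hidden state or a constant.

Models with constant parameters are well understood. The two-step method of Varah (1982) smooths the data and then matches the equation. It can attain the root-$n$ rate (Brunel, 2008; Gugushvili and Klaassen, 2012; Dattner and Klaassen, 2015), as can the profiling method of Ramsay et al. (2007), by the work of Qi and Zhao (2010). Schötz (2024) and Schötz and Siebel (2024) give minimax results for the different problem of an unknown autonomous vector field.

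Less is known when coefficients vary. Chen and Wu (2008a,b) analyze two-step estimators for equations in which the unknown functions do not multiply noisy states. Lian (2009) considers $X_1'=\boldsymbol\beta^T\mathbf X$ with every variable noisy and $m$ repeated experiments. He points out that quadratic functionals of the data then arise, and leaves the nonlinear model as a problem. Xue, Miao and Wu (2010) study sieve least squares for one time-varying coefficient under further regularity conditions, and Liang, Miao and Wu (2010) fit a partially observed HIV model.

A separate literature asks whether recovery is possible without noise. It includes system inversion (Hirschorn, 1979; Singh, 1981; Di Benedetto, Grizzle and Moog, 1989) and structural identifiability (Miao et al., 2011; Martinelli, 2022). Its answers come from rank computations. We know of no result that turns such a computation into matching upper and lower risk bounds for (1)–(2).

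We give such a result. Call a pair of integers $0\le a\le r$ *blind* if, with the current state held fixed, the derivatives of $\beta$ can be perturbed so that, to first order, the $a$th time derivative of $\Phi$ changes while $y,y',\dots,y^{(r-1)}$ do not. For coefficients of Hölder smoothness $s$, we prove that the minimax rate for $\theta$ is $n^{-\kappa}$, where
$$\kappa=\min_{(a,r)\ \mathrm{blind}}\ \frac{s+a}{2s+2r+1}, \tag{3}$$
and $\kappa=1/2$ if no pair is blind. Only finitely many pairs have to be checked.

The equation $x'=\beta$, $y=x$ gives back the derivative rate of Stone (1980). In general, however, counting the derivatives taken before a coefficient appears gives the wrong answer. Remark 3 exhibits a coefficient that appears in the first derivative of an output and has exponent $(s+1)/(2s+7)$. Formula (3) also corrects the rate stated by Lian (2009); see Remark 1.

Several tools are borrowed. The Jacobians come from the inversion literature, the test function norms are of the kind used by Hairer (2014), and the passage from a modulus of continuity to a linear estimator follows Donoho (1994). The quadratic correction and the sign-mixture lower bound follow Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008). We use a twicing kernel as in Newey, Hsieh and Robins (2004). The main new step is a stability estimate for the linearized equation along a trajectory too rough for the inversion algorithm to be applied to it directly.

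## 2. Asymptotic minimax risk

A *trajectory* is a solution $z=(x,\beta)$ of (1). With subscripts on $F,G,\Phi$ denoting partial derivatives, the linearization along $z$ acts on $\Delta=(\xi,v)$ by
$$\mathcal L_z\Delta=\big(\xi'-F_z(t,z)\Delta,\ G_z(t,z)\Delta\big).$$
Let $u_0,u_1,\dots$ be variables standing for $\beta,\beta',\dots$, and call $(t,x,u_0,u_1,\dots)$ a *jet*. Differentiation in time along (1) is the operator
$$D=\partial_t+F(t,x,u_0)\cdot\partial_x+\sum_{j\ge0}u_{j+1}\cdot\partial_{u_j}.$$
Write $\nabla$ for the gradient in $(u_0,u_1,\dots)$ only. Let $M_l$ be the matrix that stacks $\nabla G,\nabla DG,\dots,\nabla D^lG$, with $M_{-1}=0$. We denote by $\|\cdot\|_s$ the Hölder norm of order $s$, with the Lipschitz convention at integers. The $L^2$ norm is written $\|\cdot\|_{L^2}$.

We make the following assumptions.

(i) $z^*$ is a $C^\infty$ trajectory, $F,G,\Phi$ are $C^\infty$ near its graph, and $\Phi_z(t_0,z^*(t_0))\ne0$.

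(ii) There are an integer $\rho\ge1$ and an interval $I=[t_0-h_I,t_0+h_I]\subset(0,1)$ such that the following holds in a neighborhood of the jets of $z^*$ over $I$. The matrices $M_0,\dots,M_\rho$ have constant rank. So does $M_{r-1}$ with the row $\nabla D^a\Phi$ appended, for $0\le a\le r\le\rho$. The row space of $M_\rho$ contains the $k$ rows of $\nabla u_0$.

(iii) The only smooth solution of $\mathcal L_{z^*}\Delta=0$ on $I$ is zero.

(iv) The $t_i$ are i.i.d. on $[0,1]$, with a density bounded away from zero and infinity.

(v) The $\epsilon_i$ are i.i.d., independent of the design, centered, and have moments of all orders.

(vi) $s>\rho+1/4$.

The constant rank conditions hold on an open dense set of jets, and in analytic models off a proper analytic subset. The usual rank test for local structural identifiability requires the differentials of $x$ and $u_0$ to lie in the span of those of $G,\dots,D^RG$ for some $R$. Near a generic jet, it implies both (iii) and the last part of (ii).

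The precise meaning of (3) is as follows. A pair $(a,r)$ with $0\le a\le r\le\rho$ is **blind** if $\nabla D^a\Phi$ is not in the row space of $M_{r-1}$. The parameter space is
$$\Theta=\{\text{trajectories }z:\ \|z-z^*\|_\infty\le\delta,\ \|\beta-\beta^*\|_s\le L\}.$$
Here $L>0$ is arbitrary, and $\delta>0$ is small but does not depend on $n$. By (1), $\Theta$ is bounded in $\|\cdot\|_s$. Constants $C$ do not depend on $n$, on $z\in\Theta$, or on $\delta$ once it is small.

We first introduce weak norms on $I$. Put $\mu=\rho+1/4$. Fix $\sigma$ with $\mu<\sigma<\min(s,\rho+1)$, and an integer $\nu>s+\rho$. A *level* is a number $h=2^{-j}h_I$ with $j\ge0$. The intervals of level $h$ are the sets $J=[\tau-h,\tau+h]\subset I$ with $\tau\in t_0+h\mathbb Z$.

A *test function* on $J$ is $h^{-1}\psi((t-\tau)/h)$, where $\psi$ vanishes outside $[-1,1]$ and $\|\psi\|_\sigma\le1$ on $\mathbb R$. It is *smooth* if instead $\|\psi\|_\nu\le1$. Let $[g]_J$ and $[g]_J^\circ$ be the suprema of the absolute integral of $g$ against these two classes. Summing over the intervals of level $h$, define
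$$[g]_{h,2}=\Big(h\sum_J[g]_J^2\Big)^{1/2},\qquad [g]_{h,\infty}=\max_J[g]_J,\qquad \|g\|_{-\gamma,p}=\sup_h h^\gamma[g]_{h,p},$$
and define $[g]^\circ_{h,p}$ likewise. Multiplying $g$ by a function bounded in $\|\cdot\|_\sigma$ increases $[g]_J$ by at most a constant factor. We write $T_\tau$ for the Taylor polynomial of degree $\rho$ at $\tau$.

**Lemma 1.** *Let $p\in\{2,\infty\}$ and $g\in C^1(I)$. In (a), continuity of $g$ suffices.*

(a) *For $0<\gamma<\sigma$, we have $\|g\|_{-\gamma,p}\le C\sup_hh^\gamma[g]^\circ_{h,p}$.*

(b) *$[g]_{h,p}\le C[g]_I+C\sum_{h'\ge h}h'[g']_{h',p}$, where the sum runs over levels.*

(c) *If $\|g\|_s\le C$, then $\|g\|_\infty\le C\|g\|_{-\mu,\infty}^{s/(s+\mu)}$.*

*Proof.* (a) Take a smooth $\vartheta$ supported in $[-1,1]$ whose integer translates sum to one. For $\psi$ as in the definition of a test function, let $\psi_j=\sum_i\vartheta(2^j\cdot-i)T_{i2^{-j}}\psi$. These functions are supported in $[-1,1]$ and converge uniformly to $\psi$. Moreover,
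$$\psi_j-\psi_{j-1}=\sum_{i,i'}\vartheta(2^j\cdot-i)\,\vartheta(2^{j-1}\cdot-i')\,\big(T_{i2^{-j}}\psi-T_{i'2^{1-j}}\psi\big).$$
By Taylor's theorem, each nonzero term is a smooth bump of width $O(2^{-j})$ and height $O(2^{-j\sigma})$, supported in $[-1,1]$. Hence
$$[g]_J\le C\sum_{j\ge0}2^{-j\sigma}\,2^{-j}\sum_{J'\subset J}[g]^\circ_{J'},$$
where $J'$ has level $2^{-j}h$. Jensen's inequality gives $[g]_{h,p}\le C\sum_j2^{-j\sigma}[g]^\circ_{2^{-j}h,p}$, and (a) follows.

(b) Each $J$ lies in a chain of nested intervals $J'$, one of each level $h'\ge h$, ending at $I$. Put a standard bump of integral one on each. The difference of consecutive bumps has integral zero, so it is the derivative of $O(h')$ times a test function on the larger interval. The same holds for a test function on $J$ minus its integral times the first bump. Telescoping gives $[g]_J\le C[g]_I+C\sum h'[g']_{J'}$. Each $J'$ contains $O(h'/h)$ intervals of level $h$, which proves (b).

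(c) For each $t\in J$, a bounded multiple of some test function on $J$ reproduces the value at $t$ of all polynomials of degree less than $s$. Thus $\|g\|_\infty\le C(h^s+h^{-\mu}\|g\|_{-\mu,\infty})$ for every level. Optimize over $h$. $\Box$

Next we compare a rough trajectory with a smooth one near each time. For $z\in\Theta$ and $\tau\in I$, let $z^\tau$ be the trajectory on $I$ with state $x(\tau)$ at time $\tau$ and coefficient $\beta^*+T_\tau(\beta-\beta^*)$. Write
$$\mathcal L^\tau=\mathcal L_{z^\tau}=\mathcal L_z+B^\tau,$$
where $B^\tau$ is a matrix function.

As $\delta\to0$, interpolation gives $\|z-z^*\|_\sigma\to0$, and hence $z^\tau\to z^*$ in $C^\infty$, uniformly in $z$ and $\tau$. So $\|B^\tau\|_\sigma\le\omega$, where $\omega=\omega(\delta)\to0$. Also, $B^\tau$ and its first $\rho$ derivatives vanish at $\tau$. Consequently, for $J$ of level $h$ centered at $\tau$,
$$[B^\tau\Delta]_J\le C\omega h^\sigma[\Delta]_J. \tag{4}$$

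The symbol $\mathsf P_l$ will stand for any linear differential operator of order at most $l$ whose coefficients are bounded in $C^\infty$, uniformly in $z$ and $\tau$. We set $\mathsf P_{-1}=0$. For $0\le a\le\rho+1$, let $r_a$ be the largest $r$ for which $(a,r)$ is blind, and let $r_a=a-1$ if there is none. In particular, $r_{\rho+1}=\rho$.

**Lemma 2.** *In the sense of distributions,*
$$v=\mathsf P_\rho\mathcal L^\tau\Delta+\mathsf P_0\xi. \tag{5}$$
*If $\phi=\Phi_z(t,z^\tau)\Delta$ and $r_a<\rho$, then*
$$\phi^{(a+1)}=\mathsf P_{r_a+1}\mathcal L^\tau\Delta+\mathsf P_0\Delta. \tag{6}$$

*Proof.* For a function $\Psi$ of the jet, let $d\Psi[\Delta]=\Psi_x\xi+\sum_j\Psi_{u_j}v^{(j)}$, evaluated along $z^\tau$. The chain rule gives
$$\tfrac{d}{dt}\,d\Psi[\Delta]=d(D\Psi)[\Delta]+\Psi_x(\xi'-F_z\Delta). \tag{7}$$
By induction,
$$d(D^lG)[\Delta]=\mathsf P_l\mathcal L^\tau\Delta,\qquad \phi^{(a)}=d(D^a\Phi)[\Delta]+\mathsf P_{a-1}\mathcal L^\tau\Delta.$$

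By (ii), $\nabla u_0=(\nabla u_0)M_\rho^+M_\rho$. The Moore–Penrose inverse $M_\rho^+$ is smooth because the rank is constant. Applying this identity to $(v,v',\dots)$ gives (5).

If $r_a<\rho$, then $(a,r_a+1)$ is not blind, so $\nabla D^a\Phi$ lies in the row space of $M_{r_a}$. The same argument gives $\phi^{(a)}=\mathsf P_{r_a}\mathcal L^\tau\Delta+\mathsf P_0\xi$, since $r_a\ge a-1$. Differentiate once and substitute for $\xi'$ to obtain (6). $\Box$

The following stability estimate is the main analytic step.

**Lemma 3.** *For small $\delta$, all $z\in\Theta$, $\Delta\in C^1(I)$, $p\in\{2,\infty\}$ and $0\le h_0\le h_I$,*
$$\|\Delta\|_{-\mu,p}\le C\Gamma,\qquad\text{where }\ \Gamma=\sup_{h\ge h_0}h^{1/4}[\mathcal L_z\Delta]_{h,p}+h_0^\mu\|\Delta\|_\infty.$$

*Proof.* Let $A=\|\Delta\|_{-\mu,p}$. Apply (5) at the center of $J$, move the derivatives onto a smooth test function, and use (4). Since $\sigma>\rho$,
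$$[\Delta]_J^\circ\le Ch^{-\rho}[\mathcal L_z\Delta]_J+C\omega[\Delta]_J+C[\xi]_J^\circ.$$
For $h<h_0$ we use instead $h^\mu[\Delta]^\circ_{h,p}\le C\Gamma$. Lemma 1(a) then gives
$$A\le C\Big(\Gamma+\omega A+\sup_{h\ge h_0}h^\mu[\xi]^\circ_{h,p}\Big).$$

The first component of $\mathcal L_z\Delta$ shows that $[\xi']_{h,p}\le C(A+\Gamma)h^{-\mu}$ for $h\ge h_0$. Since $\mu>1$, Lemma 1(b) yields $h^\mu[\xi]_{h,p}\le Ch(A+\Gamma)$. We may therefore absorb $\omega A$, as well as all levels below a fixed constant. At the remaining levels, smooth test functions are bounded multiples of smooth test functions on $I$. Hence
$$A\le C(\Gamma+[\xi]_I^\circ). \tag{8}$$

Suppose the lemma fails. Then there are trajectories $z_j\to z^*$ in $\|\cdot\|_\sigma$ and functions $\Delta_j$ with $A_j=1$ and $\Gamma_j\to0$. Because $[\Delta_j]_I\le C$, a subsequence converges to a distribution $\Delta$ in the interior of $I$. Because $[\mathcal L_{z_j}\Delta_j]_I\to0$, the limit satisfies $\mathcal L_{z^*}\Delta=0$.

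Now (5), applied at $z^*$, gives $v=\mathsf P_0\xi$ and hence $\xi'=\mathsf P_0\xi$. So $\Delta$ is smooth, and it vanishes by (iii). The smooth test functions on $I$ form a relatively compact subset of the $\|\cdot\|_\sigma$-closure of the functions in $C_c^\infty$ of the interior. The convergence is therefore uniform over them, so $[\xi_j]_I^\circ\to0$. This contradicts (8). $\Box$

Let $J_h=[t_0-h,t_0+h]$, and define
$$|||f|||=\|f\|_{-1/4,2}+\sup_hh^{1/2}[f]_{J_h}.$$
Directly from the definitions,
$$|||f|||\le C\min\big(\|f\|_{L^2},\ \|f\|_{-1/4,\infty}\big). \tag{9}$$

Fix an even $C^\infty$ kernel $K^0$, supported in $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,\nu+3$. Let $K=2K^0-K^0*K^0$, which has the same moment properties, and write $K_h=h^{-1}K(\cdot/h)$.

**Lemma 4.** *For each $z\in\Theta$ and each $n$, there is $\Lambda\in L^2(I)$ such that, for all $\Delta\in C^s(I)$ and $f\in L^2(I)$,*
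$$\big|\Phi_z(t_0,z(t_0))\Delta(t_0)-\langle\Lambda,\mathcal L_z\Delta\rangle\big|\le Cn^{-\kappa}\|\Delta\|_s,\qquad |\langle\Lambda,f\rangle|\le Cn^{1/2-\kappa}|||f|||.$$

*Proof.* Let $\phi=\Phi_z(t,z^{t_0})\Delta$. It suffices to prove
$$|\phi(t_0)|\le Cn^{-\kappa}\big(\|\Delta\|_s+n^{1/2}|||\mathcal L_z\Delta|||\big). \tag{10}$$
Indeed, the Hahn–Banach theorem then extends the functional $(\Delta,\mathcal L_z\Delta)\mapsto\phi(t_0)$ to $C^s\times L^2$ with the same bound. Its restriction to the second factor is continuous on $L^2$ by (9), and defines $\Lambda$.

Normalize the bracket in (10) to one, and put $N_h=(nh)^{-1/2}$. Lemma 3 with $p=2$ and $h_0=0$, followed by (4), gives
$$[\Delta]_{J_h}\le h^{-1/2}[\Delta]_{h,2}\le CN_hh^{-\mu},\qquad[\mathcal L^{t_0}\Delta]_{J_h}\le CN_h. \tag{11}$$
With $\psi_h=(K_{h/2}-K_h)(\cdot-t_0)$, we have
$$\phi(t_0)=\langle\phi,K_{h_I}(\cdot-t_0)\rangle+\sum_h\langle\phi,\psi_h\rangle.$$
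The first term is $O(n^{-1/2})$ by (11).

For $i\le\rho+2$, let $\psi_h^{[i]}$ be $h^{-i}$ times the $i$-fold primitive of $\psi_h$. It is a bounded multiple of a smooth test function on $J_h$, and it annihilates polynomials of degree less than $s$. We claim that, for $i\le\rho+1$,
$$|\langle\mathsf P_0\Delta,\psi_h^{[i]}\rangle|\le CW,\qquad W=\min(h^s,N_hh^{-\rho}). \tag{12}$$
The first bound follows from Taylor's theorem. For the second, (5) gives $\mathsf P_0\Delta=\mathsf P_\rho\mathcal L^{t_0}\Delta+\mathsf P_0\xi$. By (11), the first summand contributes $O(N_hh^{-\rho})$. After one integration by parts, the second contributes at most
$$Ch\big([\Delta]_{J_h}+[\mathcal L^{t_0}\Delta]_{J_h}\big)\le CN_hh^{1-\mu}\le CN_hh^{-\rho}.$$
This proves (12).

Put $q_a(h)=h^a\min(h^s,N_hh^{-r_a})$. Given $h$, let $a$ be the least index with $W\le N_hh^{-r_a}$. It exists because $r_{\rho+1}=\rho$.

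If $a=0$, then (12) gives $|\langle\phi,\psi_h\rangle|\le Cq_0(h)$. If $a\ge1$, then $N_hh^{-r_{a-1}}<W\le h^s$, and in particular $r_{a-1}<\rho$. Integrating by parts $a$ times and using (6), (11) and (12), we get
$$|\langle\phi,\psi_h\rangle|\le Ch^a\big(N_hh^{-r_{a-1}-1}+W\big)\le C\big(q_{a-1}(h)+q_a(h)\big).$$

It remains to sum each $q_a$ over the levels. If $r_a=a-1$, then $q_a(h)\le n^{-1/2}h^{1/2}$, and the sum is $O(n^{-1/2})$. Otherwise $(a,r_a)$ is blind and
$$q_a(h)=\min\big(h^{s+a},\ n^{-1/2}h^{a-r_a-1/2}\big).$$
This decays geometrically on both sides of $h=n^{-1/(2s+2r_a+1)}$. Its sum is therefore $O(n^{-(s+a)/(2s+2r_a+1)})=O(n^{-\kappa})$. $\Box$

We now turn to the data. Split the sample into three parts of nearly equal size. For $j=1,2,3$, let $\tilde Y_j(t)=\tilde y_j(t)+\tilde\epsilon_j(t)$ be the observation in part $j$ whose time is nearest to $t$, written as signal plus error. Let $\ell_j(t)$ be the length of the nearest-neighbor cell containing $t$.

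Fix a small $\lambda\in(0,1/4)$. By (iv), $\mathbb E\ell_j(t)\le C/n$, and $\max_t\ell_j(t)\le n^{-1+\lambda}$ except with probability $O(1/n)$. Since $y$ is Lipschitz, $|\tilde y_j-y|\le C\ell_j$. Cauchy–Schwarz on each cell gives, for every $g$ independent of part $j$,
$$\mathbb E\big[\langle g,\tilde\epsilon_j\rangle^2\mid g\big]\le C\int|g|^2\,\mathbb E\ell_j\le C\|g\|_{L^2}^2/n. \tag{13}$$

Fix a countable subset of $\Theta$ that is dense in the uniform norm. The pilot estimator $\hat z$, with output $\hat y$, is its first element satisfying
$$\Big|\int_J(\tilde Y_1-\hat y)\Big|\le2n^{-1/2+\lambda}|J|^{1/2}\quad\text{for all intervals }J\subset[0,1]. \tag{14}$$
If there is no such element, take $\hat z=z^*$. From now on $z$ is the true trajectory, and
$$\Delta=(\xi,v)=z-\hat z,\qquad\eta=y-\hat y.$$
Taylor's formula gives
$$\mathcal L_{\hat z}\Delta=(0,\eta)+e, \tag{15}$$
where $e$ is a quadratic form in $\Delta$ with coefficients bounded in $\|\cdot\|_s$.

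Set $H=n^{-1/(4s+1/2)}$ and $b=n^{-1/(4s)}$. Using (vi), one checks that
$$H^{2s+1/4}=b^{2s}=n^{-1/2},\qquad b\le H,\qquad H^s\le b^\rho,\qquad b^{-4\rho-1}\le n. \tag{16}$$

**Lemma 5.** *Except with probability $O(1/n)$, uniformly over $\Theta$, the following bounds hold on a fixed neighborhood of $I$:*
$$|\Delta^{(i)}|\le CH^{s-i}\quad(0\le i\le\rho),\qquad|\xi|\le CH^{s+1/4}.$$

*Proof.* Assumption (ii) persists when $I$ is slightly enlarged. So does (iii), since solutions of $\mathcal L_{z^*}\Delta=0$ obey $\xi'=\mathsf P_0\xi$ and $v=\mathsf P_0\xi$. We work on the enlarged interval.

Condition on a design with $\max\ell_1\le n^{-1+\lambda}$. The Marcinkiewicz–Zygmund inequality bounds every fixed moment norm of $\int_J\tilde\epsilon_1$ by $C(n^{-1+\lambda}|J|)^{1/2}$. Apply Markov's inequality with a high moment, and a union bound over the intervals with endpoints in $n^{-2}\mathbb Z$. The leftover end pieces of a general interval are controlled by $\max_i|\epsilon_i|\le n^\lambda$, which fails with probability $O(1/n)$.

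Thus, except with probability $O(1/n)$, the true output satisfies (14) with 1 in place of 2. On this event the pilot satisfies (14), and $[\eta]_{h,\infty}\le Cn^{-1/2+\lambda}h^{-1/2}$.

Write $\|\Delta\|_{-\mu,\infty}=\hat H^{s+\mu}$, so that $\hat H$ is small when $\delta$ is. Lemma 1(c) gives $\|\Delta\|_\infty\le C\hat H^s$. Apply Lemma 3 to (15) with $p=\infty$ and $h_0=c\hat H$:
$$\hat H^{s+\mu}\le C\big(n^{-1/2+\lambda}(c\hat H)^{-1/4}+\hat H^{2s}+c^\mu\hat H^{s+\mu}\big).$$
Since $s>\mu$, the last two terms can be absorbed when $c$ and $\delta$ are small. Hence $\hat H^{s+\rho+1/2}\le Cn^{-1/2+\lambda}$. By (vi), $s+\rho+1/2<2s+1/4$, so $\hat H\le CH$ if $\lambda$ is small enough. Interpolation with $\|\Delta\|_s\le C$ gives the bounds on $\Delta^{(i)}$.

Finally, $\xi'$ equals $\Delta$ multiplied by a matrix bounded in $\|\cdot\|_s$. Therefore
$$[\xi']_{h,\infty}\le C\min(H^s,H^{s+\mu}h^{-\mu})\le CH^{s+1/4}h^{-1/4}.$$
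Also $[\xi]_I\le CH^{s+\mu}$. Letting $h\to0$ in Lemma 1(b) gives the bound on $\xi$. $\Box$

The remainder $e$ need not be $O(n^{-1/2})$, so we estimate it. Let
$$Q=\tfrac12\big(F_{\beta\beta},-G_{\beta\beta}\big)(t,\hat z(t)),$$
viewed as a symmetric bilinear map. For $\tau\in I$, let $\mathsf P_\rho^\tau$ be the operator in (5) constructed from $\hat z$. For a function $g$ with values in the output space, define
$$(\mathcal Sg)(\tau)=\int K_b(t-\tau)\,\mathsf P^\tau_\rho(0,g)(t)\,dt,$$
with the derivatives moved onto $K_b$. This integral operator has a kernel bounded by $Cb^{-\rho-1}$ and supported in $|t-\tau|\le b$. For $j=2,3$, put
$$\hat v_j=\mathcal S(\tilde Y_j-\hat y)=\bar v_j+\mathcal S\tilde\epsilon_j,\qquad\bar v_j=\mathcal S(\tilde y_j-\hat y).$$

**Lemma 6.** *Suppose that the bounds of Lemma 5 hold, and that $\max\ell_j\le n^{-1+\lambda}$. Then $|\bar v_j|\le CH^s$. If this condition on the design holds for both $j=2$ and $j=3$, then*
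$$|||Q[\bar v_2,\bar v_3]-e|||\le Cn^{-1/2}.$$

*Proof.* By (15), $\mathcal L^\tau\Delta=(0,\eta)+e+B^\tau\Delta$. For $|t-\tau|\le b\le H$ and $i\le\rho$, we have $|(B^\tau)^{(i)}(t)|\le CH^{\sigma-i}$. Leibniz's rule and Lemma 5 give, for such $t$,
$$|\mathsf P_\rho^\tau(e+B^\tau\Delta)|+|\xi|\le C\big(H^{2s-\rho}+H^{s+\sigma-\rho}+H^{s+1/4}\big)\le CH^{s+1/4}.$$
Also $|\mathcal S(\tilde y_j-y)|\le Cb^{-\rho}n^{-1+\lambda}\le Cn^{-1/2}$. Averaging (5) against $K_b$ therefore yields
$$\bar v_j=K_b*v+O(H^{s+1/4}),$$
which proves the first claim.

Put $\tilde v=v-K_b*v$, so that $\tilde v=O(b^s)$. Since $e=Q[v,v]+O(|\xi||\Delta|+|\Delta|^3)$, it follows from (16) that, uniformly on $I$,
$$Q[\bar v_2,\bar v_3]-e=-2Q[v,\tilde v]+O(n^{-1/2}).$$
By (9) and Lemma 1(a), it remains to show that $h^{1/4}[Q[v,\tilde v]]_J^\circ\le Cn^{-1/2}$ for every interval $J$ of every level $h$.

If $h<H$, the left side is at most $CH^{1/4}H^sb^s\le Cn^{-1/2}$.

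If $h\ge H$, let $\psi$ be a smooth test function on $J$, and let $g$ be a component of $\psi\,Q[v,\cdot\,]$. Since $|v|\le CH^s$ and $\|v\|_s\le C$, we have $\|g\|_s\le C/h$. The definition of $K$ and the evenness of $K^0$ give
$$\langle g,\tilde v\rangle=\langle g-K_b^0*g,\ v-K_b^0*v\rangle.$$
The first factor is $O(b^s/h)$ and is supported on a set of length $O(h)$. The second is $O(b^s)$. So the integral is $O(b^{2s})=O(n^{-1/2})$. $\Box$

Take $\Lambda$ from Lemma 4, applied at $\hat z$. Our estimator is
$$\hat\theta=\Phi(t_0,\hat z(t_0))+\big\langle\Lambda,\ (0,\tilde Y_2-\hat y)+Q[\hat v_2,\hat v_3]\big\rangle, \tag{17}$$
truncated to the smallest closed interval containing the values of $\theta$ on $\Theta$. It is measurable because $\hat z$ takes countably many values. It uses neither the design density nor the error distribution.

**Theorem 1.** *Under (i)–(vi), for every sufficiently small fixed $\delta$ and all large $n$,*
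$$\sup_{z\in\Theta}\mathbb E(\hat\theta-\theta)^2\le Cn^{-2\kappa},$$
*with $\kappa$ given by (3). If the errors are Gaussian with nonsingular covariance, then for some $c>0$,*
$$\inf_{\tilde\theta}\ \sup_{z\in\Theta}\mathbb E(\tilde\theta-\theta)^2\ge cn^{-2\kappa},$$
*where the infimum is over all estimators.*

*Proof of the upper bound.* Because of the truncation, the exceptional events above contribute $O(1/n)$ to the risk. We work outside them and condition on the first part of the sample.

First,
$$\theta-\Phi(t_0,\hat z(t_0))=\Phi_z(t_0,\hat z(t_0))\Delta(t_0)+O(n^{-\kappa}).$$
To see this, suppose that $(0,0)$ is blind. Then $\kappa\le s/(2s+1)$, and the Taylor remainder is $O(H^{2s})=O(n^{-s/(2s+1/4)})$. If $(0,0)$ is not blind, then $\Phi$ does not depend on $\beta$ locally, and the remainder is $O(|\xi|^2)=O(n^{-1/2})$.

Lemma 4, (15) and Lemma 6 now show that, before truncation,
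$$\begin{aligned}\hat\theta-\theta={}&\langle\Lambda,(0,\tilde\epsilon_2)\rangle+\langle\Lambda,Q[\bar v_2,\mathcal S\tilde\epsilon_3]\rangle+\langle\Lambda,Q[\mathcal S\tilde\epsilon_2,\bar v_3]\rangle\\&+\langle\Lambda,Q[\mathcal S\tilde\epsilon_2,\mathcal S\tilde\epsilon_3]\rangle+O(n^{-\kappa}).\end{aligned}$$
By (9) and Lemma 4, $\|\Lambda\|_{L^2}^2\le Cn^{1-2\kappa}$. It is therefore enough to bound the second moment of each of the four random terms by $C\|\Lambda\|_{L^2}^2/n$.

For the first term, this is (13). For the second, keep only the design event of part 2, on which $|\bar v_2|\le CH^s$. This event and $\bar v_2$ are independent of part 3. The $L^2$ operator norm of $\mathcal S$ is $O(b^{-\rho})$, so (13) gives the bound $Cb^{-2\rho}H^{2s}\|\Lambda\|_{L^2}^2/n$. This suffices by (16). The third term is handled in the same way.

The fourth term is $\iint\tilde\epsilon_2(t)^TR(t,t')\tilde\epsilon_3(t')\,dt\,dt'$, where
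$$|R(t,t')|\le Cb^{-2\rho-2}\,1_{\{|t-t'|\le2b\}}\int_{|\tau-t|\le b}|\Lambda(\tau)|\,d\tau.$$
Thus $\|R\|_{L^2}^2\le Cb^{-4\rho-1}\|\Lambda\|_{L^2}^2\le Cn\|\Lambda\|_{L^2}^2$. Two applications of (13) bound its second moment by $C\|R\|_{L^2}^2/n^2$, as required.

*Proof of the lower bound.* By the two-point method (Tsybakov, 2009, Chapter 2), it suffices to find $z\in\Theta$ with
$$\|y-y^*\|_{L^2}\le Cn^{-1/2},\qquad|\theta-\theta^*|\ge cn^{-\kappa}.$$
If no pair is blind, then $\Phi_\beta=0$ and $\Phi_x\ne0$ at $(t_0,z^*(t_0))$. Keep $\beta^*$ and shift $x^*(t_0)$ by $n^{-1/2}\Phi_x^T$.

Otherwise let $(a,r)$ attain the minimum in (3). No pair $(a',r)$ with $a'<a$ is then blind. For $\tau\in I$, let $w(\tau)=(w_0,\dots,w_\rho)$ be the orthogonal projection of $\nabla D^a\Phi$ onto the kernel of $M_{r-1}$, at the jet of $z^*$ at $\tau$. By (ii), $w$ is smooth and nowhere zero.

With all derivatives of $F,G,\Phi$ evaluated along $z^*$, define
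$$V(t,\tau)=\sum_{j=0}^\rho w_j(\tau)\frac{(t-\tau)^j}{j!},\qquad\partial_t\Xi=F_x\Xi+F_\beta V,\qquad\Xi(\tau,\tau)=0.$$
Put $Z=G_x\Xi+G_\beta V$ and $\varphi=\Phi_x\Xi+\Phi_\beta V$. By (7), at $t=\tau$ we have $\partial_t^lZ=(\nabla D^lG)w$ and $\partial_t^l\varphi=(\nabla D^l\Phi)w$. Hence $Z$ is $(t-\tau)^r$ times a smooth function. Likewise, $\varphi$ is $(t-\tau)^a$ times a smooth function that does not vanish on the diagonal.

Choose $\chi\in C_c^\infty(-1,1)$ with $\chi^{(r-a)}(0)\ne0$, and let $h=n^{-1/(2s+2r+1)}$. For a smooth kernel $U$, set
$$\mathcal TU(t)=ch^{s-1}\int_{-\infty}^tU(t,\tau)\,\chi^{(r+1)}\Big(\frac{\tau-t_0}h\Big)d\tau.$$
Integrating by parts $r+1$ times gives
$$\mathcal TU(t)=c\sum_{i=0}^r(-1)^ih^{s+i}\,\partial_\tau^iU(t,t)\,\chi^{(r-i)}\Big(\frac{t-t_0}h\Big)+O(h^{s+r+1}).$$
The remainder is $ch^{s+r}$ times an integral of a smooth kernel against $\chi((\tau-t_0)/h)$ over $\tau\le t$. It follows that $\|\mathcal TV\|_s\le Cc$, and
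$$\begin{gathered}|\mathcal TV|+|\mathcal T\Xi|\le C(h^s1_{J_h}+h^{s+r+1}),\\ \|\mathcal TZ\|_{L^2}\le Ch^{s+r+1/2},\qquad|\mathcal T\varphi(t_0)|\asymp h^{s+a}.\end{gathered}$$

Let $z$ have coefficient $\beta^*+\mathcal TV$ and initial state $x^*(0)$. It belongs to $\Theta$ for small $c$ and large $n$. Because $\Xi$ vanishes on the diagonal, $\mathcal T\Xi$ solves the linearized state equation with input $\mathcal TV$. Gronwall's inequality gives $x-x^*=\mathcal T\Xi+O(h^{2s+1})$. Therefore
$$y-y^*=\mathcal TZ+O(h^{2s}1_{J_h}+h^{2s+1}),\qquad\theta-\theta^*=\mathcal T\varphi(t_0)+O(h^{2s}).$$
Since $s>\rho\ge r\ge a$, we conclude that $\|y-y^*\|_{L^2}\le Ch^{s+r+1/2}=Cn^{-1/2}$ and $|\theta-\theta^*|\asymp h^{s+a}=n^{-\kappa}$. $\Box$

The next result shows that (vi) reflects a real obstruction, caused by a quadratic functional.

**Theorem 2.** *For every $\rho\ge1$, there is a polynomial model satisfying (i)–(iii), with $\kappa=1/2$, in which the following holds. Under (iv) and standard Gaussian errors, for $1/4\le s<\rho+1/4$, the minimax risk is at least $cn^{-8s/(4s+4\rho+1)}$. This is of larger order than $n^{-2\kappa}$.*

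*Proof.* Take
$$y_1^{(\rho)}=\beta,\qquad y_2^{(\rho)}=\beta^2+\alpha.$$
The state consists of the constant $\alpha$ and the derivatives of $y_1,y_2$ of orders $0,\dots,\rho-1$. Let $z^*=0$ and $\theta=\alpha$. Then $M_l=0$ for $l<\rho$, and $M_\rho$ has rank one. Assumptions (i)–(iii) hold, and no pair is blind.

Let $1/h$ be an integer of order $n^{2/(4s+4\rho+1)}$, and take a nonzero $\chi\in C_c^\infty(0,1)$. With independent uniform signs, put
$$y_1=ch^{s+\rho}\sum_{i=0}^{1/h-1}\pm\chi(t/h-i),\qquad\alpha=-c^2h^{2s}\|\chi^{(\rho)}\|_{L^2}^2.$$
Then $\beta^2+\alpha$ is $h$-periodic, has mean zero, and does not depend on the signs. Let $y_2=O(h^{2s+\rho})$ be its periodic $\rho$-fold primitive with mean zero. These trajectories lie in $\Theta$ for small $c$ and large $n$.

Let $y,\check y$ be two independent draws. Under $z^*$, the second moment of the likelihood ratio of the mixture is
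$$\mathbb E\big(\mathbb E_te^{y(t)\cdot\check y(t)}\big)^n\le\mathbb E\exp\big(n\,\mathbb E_t[y(t)\cdot\check y(t)]+Cnh^{4s+4\rho}\big),$$
where $\mathbb E_t$ integrates over the design density. The first outputs contribute to $\mathbb E_t[y\cdot\check y]$ a sum of $1/h$ independent signs, with coefficients $O(h^{2s+2\rho+1})$. The second outputs contribute $O(h^{4s+2\rho})$. So the second moment is at most
$$\exp\big(Cn^2h^{4s+4\rho+1}+Cnh^{4s+2\rho}\big),$$
which is bounded when $s\ge1/4$. The mixture thus cannot be distinguished from $z^*$ with error probabilities tending to zero. The risk is therefore at least $c\alpha^2\asymp h^{4s}$. $\Box$

Finally, consider $m$ experiments, as in Lian (2009). They share $\beta\in\mathbb R^k$ and the constant parameters, while their other states have separate initial values. Together they form a model of type (1). Sontag (2002) bounded the number of experiments needed to identify constant parameters. The following is a counterpart for rates. Its proof is a form of Singh's inversion algorithm (see Di Benedetto, Grizzle and Moog, 1989).

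**Theorem 3.** *Suppose that $F,G,\Phi$ are analytic on a connected domain, and that $\Phi$ involves only the first experiment. At generic jets, the least $\rho$ in (ii) and the set of blind pairs are the same for all $m\ge k$. Hence so is the exponent in Theorem 1.*

*Proof.* Work over the field of meromorphic functions of the jet. Let $\mathcal M_l$ be the row space of $M_l$ for all $m$ experiments. We claim that, for any row vector $c$,
$$c\,\nabla D^{l+1}G\in\mathcal M_l\quad\Longrightarrow\quad c\,\nabla D^lG\in\mathcal M_{l-1}.$$

The hypothesis says that some covector $c\,dD^{l+1}G+\sum_{j\le l}c_j\,dD^jG$ involves $dx$ only. Let $D$ act on covectors by $D(c\,d\Psi)=(Dc)\,d\Psi+c\,dD\Psi$. The covector above can then be written as $D\Omega+c'\,dG$, where
$$\Omega=c\,dD^lG+\sum_{j<l}\tilde c_j\,dD^jG.$$
So $D\Omega$ involves no $du_j$ with $j\ge1$. If $\Omega$ involved some $du_j$, the largest such $j$ would produce $du_{j+1}$ in $D\Omega$. Hence $\Omega$ involves $dx$ only, which proves the claim.

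By the claim, we can choose nested sets $S_0\subset S_1\subset\cdots$ of scalar outputs such that $\{\nabla D^lG_i:i\in S_l\}$ is a basis of $\mathcal M_l/\mathcal M_{l-1}$. For every $l$,
$$\sum_{j\le l}|S_j|=\dim\mathcal M_l\le k(l+1).$$
As the sets are nested, this forces $|S_l|\le k$ for all $l$.

Thus at most $k$ scalar outputs, coming from at most $k$ experiments, generate every $\mathcal M_l$. Generic ranks are unchanged by permuting the experiments, so the first $k$ experiments generate every $\mathcal M_l$. These spaces determine $\rho$ and the blind pairs. $\Box$

**Remark 1.** For a fully observed nonlinear system with $F_\beta$ of full column rank, $\rho=1$. Every coefficient then has $\kappa=s/(2s+3)$ when $s>5/4$.

The same holds for the model of Lian (2009) when $\sum_l\mathbf X_l\mathbf X_l^T$ is invertible on $I$. Here the curves $X_{dl}$ with $d\ge2$ are treated as directly observed components of $\beta$. At $s=3$ the minimax risk is of order $n^{-2/3}$. Theorem 1 of that paper would give order $n^{-1}$ with bandwidth $n^{-1/4}$, which cannot hold uniformly. The discrepancy can be seen in its Lemma 3(v). For a constant state and $r=0$, that quadratic form has order $n/h$, which produces a variance term of order $1/(nh^3)$.

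**Remark 2.** The HIV model of Liang, Miao and Wu (2010) has the form
$$x_1'=\alpha_1-\alpha_2x_1-\beta x_1x_3,\qquad x_2'=\beta x_1x_3-\alpha_3x_2,\qquad x_3'=\alpha_4x_2-\alpha_5x_3,$$
with outputs $y_1=x_1+x_2$ and $y_2=x_3$. It is not identifiable when all five constants are unknown (Martinelli, 2022), so let $\alpha_3$ be known. Suppose that the states and constants are positive, that $\alpha_2\ne\alpha_3$, and that $1,y_1,y_2,y_2'$ are linearly independent on $I$. Linearizing the identity
$$y_1'=\alpha_1-\alpha_2y_1+(\alpha_2-\alpha_3)(y_2'+\alpha_5y_2)/\alpha_4$$
verifies (iii). Here $M_1=0$ and $\rho=2$. For $s>9/4$ the exponents are as follows.

| Target | Minimizing blind pair | $\kappa$ |
|---|---|---|
| Infection rate $\beta(t_0)$ | $(0,2)$ | $s/(2s+5)$ |
| Unobserved infected cells $x_2(t_0)$ | $(1,2)$ | $(s+1)/(2s+5)$ |
| Viral load $x_3(t_0)$ | $(2,2)$ | $(s+2)/(2s+5)$ |
| An unknown constant | none | $1/2$ |

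**Remark 3.** Consider the SEIR model
$$x_1'=\beta_1(1-x_1-x_2-x_3)x_2-x_1,\qquad x_2'=x_1-x_2,\qquad x_3'=x_2,\qquad x_4'=\beta_2x_1.$$
Only the removed fraction $x_3$ and the cumulative detections $x_4$ among the exposed are observed. Assume that all compartments and both rates are positive. Then $\rho=3$.

For the target $\beta_2$, the pairs $(0,1)$ and $(1,3)$ are blind, while $(0,2)$ and $(0,3)$ are not. Hence $\kappa=(s+1)/(2s+7)$ for $s>13/4$. This is smaller than $s/(2s+3)$, although $\beta_2$ appears in the first derivative of an output.

**Remark 4.** Repetition can change the exponent. Let
$$x_1'=\beta_1x_1+\beta_2x_2,\qquad x_2'=x_3,\qquad x_3'=\beta_2x_2,$$
with $x_1$ and $x_2$ observed and nonzero, and let $s>9/4$. One experiment gives $\kappa=s/(2s+5)$ for both coefficients. Two experiments with linearly independent vectors $(x_1,x_2)$ give $s/(2s+3)$. By Theorem 3, further generic experiments leave this exponent unchanged.

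## 3. Conclusion

For smooth identifiable models of the form (1), the Jacobians used in identifiability analysis also determine the minimax rate for every coefficient and hidden state. The formula holds above the smoothness threshold $\rho+1/4$ and can fail below it, because of quadratic functionals of the kind that Lian (2009) drew attention to.

The theorem is local to a fixed neighborhood of a regular trajectory, and the estimator (17) is a theoretical construction that uses knowledge of $\Theta$. We have not treated the boundary case $s=\rho+1/4$, times at which the ranks drop, or identifiable targets in models that are not identifiable as a whole. Adaptation to unknown smoothness and an efficient algorithm are also left open.

## References

Bickel, P.J., Ritov, Y., 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

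Birgé, L., Massart, P., 1995. Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Brunel, N.J.-B., 2008. Parameter estimation of ODE's via nonparametric estimators. *Electron. J. Stat.* 2, 1242–1267.

Chen, J., Wu, H., 2008a. Efficient local estimation for time-varying coefficients in deterministic dynamic models with applications to HIV-1 dynamics. *J. Amer. Statist. Assoc.* 103, 369–384.

Chen, J., Wu, H., 2008b. Estimation of time-varying parameters in deterministic dynamic models. *Statist. Sinica* 18, 987–1006.

Dattner, I., Klaassen, C.A.J., 2015. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Stat.* 9, 1939–1973.

Di Benedetto, M.D., Grizzle, J.W., Moog, C.H., 1989. Rank invariants of nonlinear systems. *SIAM J. Control Optim.* 27, 658–672.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

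Gugushvili, S., Klaassen, C.A.J., 2012. $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli* 18, 1061–1098.

Hairer, M., 2014. A theory of regularity structures. *Invent. Math.* 198, 269–504.

Hirschorn, R.M., 1979. Invertibility of multivariable nonlinear control systems. *IEEE Trans. Automat. Control* 24, 855–865.

Lian, H., 2009. Time-varying coefficients estimation in differential equation models with noisy time-varying covariates. arXiv:0910.1027.

Liang, H., Miao, H., Wu, H., 2010. Estimation of constant and time-varying dynamic parameters of HIV infection in a nonlinear differential equation model. *Ann. Appl. Stat.* 4, 460–483.

Martinelli, A., 2022. Identifiability of nonlinear ODE models with time-varying parameters: the general analytical solution and applications in viral dynamics. arXiv:2211.13507.

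Miao, H., Xia, X., Perelson, A.S., Wu, H., 2011. On identifiability of nonlinear ODE models and applications in viral dynamics. *SIAM Rev.* 53, 3–39.

Newey, W.K., Hsieh, F., Robins, J.M., 2004. Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72, 947–962.

Qi, X., Zhao, H., 2010. Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations. *Ann. Statist.* 38, 435–481.

Ramsay, J.O., Hooker, G., Campbell, D., Cao, J., 2007. Parameter estimation for differential equations: a generalized smoothing approach. *J. R. Stat. Soc. B* 69, 741–796.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Schötz, C., 2024. Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989.

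Schötz, C., Siebel, M., 2024. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

Singh, S.N., 1981. A modified algorithm for invertibility in nonlinear systems. *IEEE Trans. Automat. Control* 26, 595–598.

Sontag, E.D., 2002. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 553–583.

Stone, C.J., 1980. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1348–1360.

Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation.* Springer, New York.

Varah, J.M., 1982. A spline least squares method for numerical parameter estimation in differential equations. *SIAM J. Sci. Statist. Comput.* 3, 28–46.

Xue, H., Miao, H., Wu, H., 2010. Sieve estimation of constant and time-varying coefficients in nonlinear ordinary differential equation models by considering both numerical error and measurement error. *Ann. Statist.* 38, 2351–2387.
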